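# Row-Wise LoRA Geometry: A Short Proof of Cross-Backbone Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) updates trained on different backbones are often nearly orthogonal. Kawamoto, Watanabe, and Kera explain this with a second-moment bound under random signed permutations of attention features. Their proof evaluates a random trace exactly in each head block, adds the block variances, and bounds a matrix product. We prove the same theorem, with the same constant, without the exact evaluation. The idea is to split the cosine into single rows. A sign flip removes all cross terms, and the rows of a block share its energy equally on average. The bound then takes one line. The argument needs symmetry of only one backbone and also identifies the cases of equality.

## 1. Introduction

Serving one task with several pretrained models usually requires one LoRA adapter [2] per model. These adapters can be added into a single update with little loss of accuracy [7], and inner products can reveal which backbone an adapter came from [3]. Both uses are motivated by the small cosines between adapters from different backbones.

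Kawamoto, Watanabe, and Kera [3, Theorem 1] bound these cosines when each attention head has an independent, uniform orientation. Their proof is elementary, but it passes through an exact formula that involves every pair of rows in a block. The final bound keeps only the block norms. Can the bound be reached without that formula?

The key step is to apply Cauchy–Schwarz to each row *before* averaging over its position. Only the squared length of a row is then left to average. This average needs no calculation, because the rows of a block are identically distributed and their squared lengths have a fixed sum.

This note contributes:

- A self-contained proof of the full theorem that uses no trace, matrix product, or sum over permutations (Sec. 3.2).
- Weaker sufficient conditions and the cases of equality, both read off from that proof (Sec. 4).

## 2. Related Work

**Adapter geometry and provenance.** Watanabe et al. [7] measure near-orthogonality across backbones, and Zhang et al. [8] describe the function-preserving coordinate changes of attention heads. The orientation model and the theorem below are due to Kawamoto et al. [3]. Their Supplementary Sec. A.3 is the closest earlier argument and the only earlier proof we know. Zhu et al. [9] test whether two models are independent while assuming invariant initialization and equivariant training for just one of them. We use the same one-sided viewpoint.

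**Moments from symmetry.** Both symmetry arguments used here are classical. Distributions invariant under coordinate sign changes are called unconditional [5], and D'Aristotile et al. [1] use sign symmetry to study linear functions of a random orthogonal matrix. The second moments of such a matrix are usually found by flipping signs and by noting that identically distributed squares sum to one [4, Ch. 2]. We apply these two devices to whole rows of an adapter.

**Averaging over signed permutations.** A uniform $d\times d$ signed permutation satisfies $\mathbb E[\mathbf P^\top\mathbf M\mathbf P]=\operatorname{tr}(\mathbf M)\,\mathbf I/d$ for every fixed $\mathbf M$ [6, Lemma 2.2]. This settles the case of one block with one column. For several columns, applying it to every pair of columns leads back to the exact formula of [3]. Our proof uses neither this identity nor any other cited result.

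## 3. Geometry of Adapter Rows

We recall the model of [3], prove its theorem, and compare the two proofs.

**Notation.** Norms are Euclidean. The adapter vector $\boldsymbol\tau_i$ lists the entries of all effective query and value updates of backbone $i$, in an order common to all backbones. If $\boldsymbol\tau_i\ne\mathbf 0$, put $\hat{\boldsymbol\tau}_i=\boldsymbol\tau_i/\lVert\boldsymbol\tau_i\rVert$.

### 3.1. Head blocks and orientations

Number the rows of all update matrices by a single index $a$. A *block* $b$ is the set of $d_b$ rows that belong to one head in one matrix. The blocks partition the rows, and $\boldsymbol\tau_{i,b}$ is the part of $\boldsymbol\tau_i$ in block $b$. A *signed permutation* of a block reorders its rows and multiplies each row by $+1$ or $-1$.

**Assumptions.** The hypotheses are those of [3]. Condition throughout on the reference updates $\boldsymbol\tau_i'$, which may be related in any way.

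*(A1) Equivariant adaptation.* The learned update $\boldsymbol\tau_i$ is obtained from $\boldsymbol\tau_i'$ by applying a signed permutation $\mathbf P_{i,b}$, the orientation, to each block $b$.

*(A2) Independent, uniform orientations.* Each $\mathbf P_{i,b}$ is uniformly distributed, and the whole family $(\mathbf P_{i,b})_{i,b}$ is independent.

### 3.2. Bounding correlations row by row

**Theorem 1** (Cross-backbone second moment [3]). *Assume (A1)–(A2), and let backbones $i\ne j$ have nonzero updates. Define*

$$
C_{ij}=\hat{\boldsymbol\tau}_i^\top\hat{\boldsymbol\tau}_j,\qquad
w_{i,b}=\frac{\lVert\boldsymbol\tau_{i,b}\rVert^2}{\lVert\boldsymbol\tau_i\rVert^2},\qquad
\kappa_{ij}=\sum_b\frac{w_{i,b}\,w_{j,b}}{d_b}.
$$

*The energy fractions $w_{i,b}$ and $w_{j,b}$ do not depend on the orientations, and for every $\epsilon>0$,*

$$
\mathbb E[C_{ij}]=0,\qquad
\mathbb E[C_{ij}^2]\le\kappa_{ij},\qquad
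\mathbb P(|C_{ij}|\ge\epsilon)\le\min\{1,\kappa_{ij}/\epsilon^2\}.
\tag{1}
$$

*Proof.* Reordering and negating rows preserves each block norm, so the energy fractions are constants. By independence, it suffices to prove (1) for each fixed orientation of backbone $j$. Let $\mathbf x_a$ be the random rows of $\hat{\boldsymbol\tau}_i$ and $\mathbf y_a$ the fixed rows of $\hat{\boldsymbol\tau}_j$, so that $C_{ij}=\sum_a\mathbf x_a^\top\mathbf y_a$.

The row signs are independent and fair, so negating one row $\mathbf x_a$ preserves the law of $\hat{\boldsymbol\tau}_i$. This negates the term $\mathbf x_a^\top\mathbf y_a$ and fixes all the others. The terms therefore have mean zero and are uncorrelated. In particular, $\mathbb E[C_{ij}]=0$.

The row order is uniform, so the $d_b$ rows of block $b$ are identically distributed. Their squared norms sum to $w_{i,b}$, so each has $\mathbb E\lVert\mathbf x_a\rVert^2=w_{i,b}/d_b$. Since $(\mathbf x_a^\top\mathbf y_a)^2\le\lVert\mathbf x_a\rVert^2\lVert\mathbf y_a\rVert^2$,

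$$
\mathbb E[C_{ij}^2]
=\sum_a\mathbb E\big[(\mathbf x_a^\top\mathbf y_a)^2\big]
\le\sum_b\frac{w_{i,b}}{d_b}\sum_{a\in b}\lVert\mathbf y_a\rVert^2
=\kappa_{ij}.
\tag{2}
$$

The tail bound is Chebyshev's inequality. ∎

### 3.3. Comparison with the block calculation

The proof in [3] first establishes the identity

$$
\mathbb E[C_{ij}^2]=\sum_b\frac{\lVert\mathbf X_b\mathbf Y_b^\top\rVert_F^2}{d_b},
\tag{3}
$$

where $\mathbf X_b,\mathbf Y_b$ are the blocks of the normalized reference updates and $\lVert\cdot\rVert_F$ is the Frobenius norm. It then bounds the right-hand side. Table 1 shows what becomes of each step.

**Table 1.** Steps in the two proofs of the moment bound.

| Supplementary Sec. A.3 of [3] | Sec. 3.2 |
|---|---|
| Form $\mathbf P=\mathbf P_{i,b}^\top\mathbf P_{j,b}$ and use that it is again uniform | Hold backbone $j$ fixed |
| Form the $d_b\times d_b$ matrix $\mathbf M$ of all row inner products | Not needed |
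| Rewrite the block term as $\operatorname{tr}(\mathbf P\mathbf M)$ and expand it in signs and a permutation | Not needed |
| Cancel cross terms within blocks by signs, then across blocks by independence | One sign flip covers both |
| Average over permutations to reach (3) | Divide the block energy by $d_b$ |
| Bound the Frobenius norm of a matrix product | Cauchy–Schwarz for two vectors |

Both proofs rest on sign cancellation and a form of Cauchy–Schwarz, and the tail step is the same. The saving is that (3), and the objects built to derive it, disappear. Section 4.1 shows that (3) is not implicit in the new proof: the argument still works in a model where (3) is false. When the exact moment is wanted, as in the experiments of [3], identity (3) remains the right tool.

## 4. Applications

We record two consequences of the row-wise argument. Theorem 1 depends on neither.

### 4.1. Symmetry of one backbone

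Let $\hat{\boldsymbol\tau}_j$ be any fixed unit vector and $\hat{\boldsymbol\tau}_i$ a random unit vector. The proof uses only two properties:

*(R1)* Negating any single row preserves the law of $\hat{\boldsymbol\tau}_i$.

*(R2)* Rows of $\hat{\boldsymbol\tau}_i$ in the same block have equal mean squared norm.

Hence (1) holds under (R1)–(R2), with $w_{i,b}$ read as the mean energy $\sum_{a\in b}\mathbb E\lVert\mathbf x_a\rVert^2$. Backbone $j$ needs no symmetry. The row permutations of backbone $i$ need be neither uniform nor independent across blocks. For example, with equal head widths, one uniform cyclic shift shared by all blocks suffices if it is followed by independent fair signs.

These conditions do not imply (3). Take one block with $d\ge2$ and $\mathbf X=\mathbf Y=\mathbf I_d/\sqrt d$. Multiply the rows of $\mathbf X$ by independent fair signs $\sigma_a$, without reordering them. Then (R1)–(R2) hold and $C_{ij}=d^{-1}\sum_a\sigma_a$. Thus $\mathbb E[C_{ij}^2]=1/d=\kappa_{ij}$, whereas the right-hand side of (3) is $1/d^2$.

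### 4.2. Sharpness

The only loss in (2) is Cauchy–Schwarz on single rows, and this determines when the bound is attained.

**Proposition 2** (Equality). *In the setting of Theorem 1, $\mathbb E[C_{ij}^2]=\kappa_{ij}$ if and only if, in each block with $w_{i,b}w_{j,b}>0$, all rows of both reference updates are multiples of one vector.*

Supplementary Sec. A.1 gives the proof. Such updates exist for all prescribed energy fractions. No smaller second-moment bound can therefore be stated in terms of these fractions and the head widths alone.

## 5. Conclusion

The cross-backbone bound of Kawamoto, Watanabe, and Kera follows from two facts about rows: their signs are symmetric, and they share each block's energy equally on average. These facts give the full theorem without an exact moment calculation. The result remains conditional, and we make no new claim about whether particular pretrained checkpoints satisfy the orientation model.

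## LLM Usage Statement

An AI model (Claude) produced the argument and the text of this note.

## Supplementary Material

## A. Additional Proofs

### A.1. Proof of the equality condition

Averaging (2) over the orientation of backbone $j$ gives

$$
\kappa_{ij}-\mathbb E[C_{ij}^2]
=\sum_a\mathbb E\Big[\lVert\mathbf x_a\rVert^2\lVert\mathbf y_a\rVert^2-(\mathbf x_a^\top\mathbf y_a)^2\Big].
\tag{S1}
$$

Each integrand is nonnegative and vanishes exactly when $\mathbf x_a$ and $\mathbf y_a$ are linearly dependent. Within block $b$, any reference row of $i$ and any reference row of $j$ land in the same position with probability $1/d_b>0$. Hence (S1) is zero exactly when all such pairs are linearly dependent.

This condition is automatic in a block where either update is zero. In any other block, choose nonzero reference rows $\mathbf u$ of $i$ and $\mathbf v$ of $j$. The condition makes every row of $i$, including $\mathbf u$, a multiple of $\mathbf v$, and every row of $j$ a multiple of $\mathbf u$. All rows are then multiples of $\mathbf v$. Conversely, any two multiples of one vector are linearly dependent. ∎
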